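# Inferring hidden states with unknown edge weights: One sample is not enough, two are

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Kesten–Stigum regime, a single sample at the leaves of a latent tree model is informative about the root state, provided the edge weights are known. We ask how many samples are needed when the weights are only known to lie in an interval. One sample can fail. For moderately asymmetric two-state models, and for almost every reversible model observed with constant noise, we construct random weights, all strictly inside the regime and in an arbitrarily short interval, under which the leaves are asymptotically independent of the root. Two samples always suffice: we give a linear-time estimator that works throughout the regime for every reversible model.

## 1 Introduction

**Background.** Run a reversible Markov chain with spectral gap 1 down a binary tree with $n$ leaves, for time $\tau_e$ on edge $e$. *Hidden state inference* (HSI) is the task of estimating the root state from the leaves. If the weights $\tau_e$ are known and at most $g<g^\star=\ln\sqrt2$, a weighted majority is correlated with the root at any depth [KS66, MP03]. This is the Kesten–Stigum (KS) regime. Constant noise at the leaves does not affect the conclusion, and $g^\star$ is the exact threshold for inference that tolerates such noise [JM04].

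Mossel, Roch and Sly [MRS11] studied HSI when the weights have to be estimated. They calibrate a recursive linear estimator on $O(\log^2 n)$ samples. They also identify an instability: an error along the first eigenvector of the rate matrix grows faster than the signal. They remove it by subtracting a mean taken across samples.

**Is calibration necessary?** The extra samples in [MRS11] are independent of the state being inferred, so one may ask whether a better estimator could do without them. There are good reasons to expect so. Lowering a weight below $g$ only makes an edge less noisy. Moreover, for the symmetric two-state model, Mossel [Mos04, Theorem 4.1] showed that recursive majority works throughout the KS regime without using the weights.

**Our contributions.** We show that the symmetric case is exceptional. Even when the tree and the rate matrix are known exactly, uncertainty about the weights can make the root impossible to infer from one sample, strictly inside the KS regime. The first-eigenvector instability is therefore an obstruction to all estimators. We also show that a single extra sample removes it. The worst-case sample complexity of HSI with unknown weights in the KS regime is thus exactly two.

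**Further related work.** Moitra, Perry and Wein [MPW16] move the reconstruction threshold with an adversary who inspects the states and then edits the tree. Hopkins and Li [HL24] consider adversarially corrupted leaves. Our weights are independent of the root state, and the data follow the model exactly. Clancy, Lyu, Roch and Sly [CLRS25] show that likelihood-based inference tolerates wrong weights in the symmetric two-state model with short edges. On star trees with unknown weights, Ho and Susko [HS21] show that maximum likelihood can be inconsistent for asymmetric models, and they propose comparing frequencies between samples instead. Our estimator shares this differencing idea with [HS21, MRS11].

Mixtures of edge weights can imitate a different topology [MS07, SV07], and their linear span is the subject of the theory of linear invariants [CS17]. Proposition 1 is a quantitative statement in that spirit, in which the object imitated is the effect of the root state.

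### 1.1 Definitions

**The model.** Consider the complete binary tree of height $h$, with root $r$, edge set $E$ and $n=2^h$ leaves. Let $Q$ be a $q\times q$ rate matrix with positive off-diagonal entries, reversible with respect to $\pi$. Its eigenvalues are $0=\lambda_1>\lambda_2=-1\ge\dots\ge\lambda_q$, with right eigenvectors $\nu^1\equiv1,\nu^2,\dots,\nu^q$ orthonormal in $L^2(\pi)$.

In the general time-reversible (GTR) model, the root state $Z_r$ has law $\pi$ and edge $e$ has transition matrix $e^{\tau_eQ}$. Write $X_r=\nu^2(Z_r)$. A *sample* $Y$ consists of the leaf states, each passed independently through $e^{TQ}$ for a known constant $T\ge0$. The case $T=0$ is the standard model. Different samples are independent and share the same weights.

**Definition 1 (Solvability).** HSI with weights in $[f,g]$ is *solvable with $k$ samples* if there is $c>0$ and, for each $h$, a function $S(Y^1,\dots,Y^k)\in[-1,1]$ such that
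$$\mathbb E_\tau[S\,X_r^1]\ge c\qquad\text{for all }\tau\in[f,g]^E .$$
The function may depend on $Q,f,g,T$, but not on $\tau$.

**Definition 2 (Concealment).** The root *can be concealed* in $[f,g]$ if there are $C,\alpha>0$ and distributions $\mu_h$ on $[f,g]^E$ with the following property. When $\tau\sim\mu_h$ is drawn independently of $Z_r$ and is not observed, the mutual information satisfies $I(Z_r;Y)\le Cn^{-\alpha}$.

By Pinsker's inequality, concealment rules out solvability with one sample.

**Definition 3 (Generic Rate Matrix).** Let $\gamma_{abk}=\sum_z\pi_z\nu^a_z\nu^b_z\nu^k_z$. We call $Q$ *generic* if its eigenvalues are distinct and $\gamma_{abk}\ne0$ for all $a,b,k\ge2$.

**Remark 1.** For $q=2$, generic means $\pi_1\ne1/2$. For every $q$, almost every $Q$ is generic. Indeed, each $\gamma_{abk}^2$ is analytic in $\pi$ and the eigenbasis and is unchanged by sign flips, so it suffices to make it nonzero once. Take $\pi$ uniform. Multiples of $(1,-1,0,\dots)$ and $(1,1,-2,0,\dots)$ handle repeated indices. The three nontrivial characters of $\mathbb Z_2^2$, padded with zeros, handle distinct indices.

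### 1.2 Results

Throughout, $0<f<g<g^\star$.

**Theorem 1 (Main Result: Two-State Models).** *Let $q=2$, $T=0$ and $\pi_1\in[2/5,3/5]\setminus\{1/2\}$. There is $c=c(\pi)>0$ such that the root can be concealed in $[f,g]$ whenever*
$$g^\star-g\le c\,(g-f)^3 .$$

**Theorem 2 (Main Result: Generic GTR Models).** *Let $Q$ be generic.*

*(a) There is $c=c(Q)>0$ such that, if*
$$g^\star-g\le \frac{c\,(g-f)}{\ln(1/(g-f))},$$
*then the root can be concealed in $[f,g]$ for every large enough constant $T$.*

*(b) Let $T=0$, and suppose that $I(Z_r;Y)\to0$ when all weights equal $g^\star$. Then for every $f<g^\star$, the root can be concealed in $[f,g]$ for all $g<g^\star$ close enough to $g^\star$.*

The next theorem shows that these results are sharp in the number of samples, and that some asymmetry is needed.

**Theorem 3 (Two Samples Suffice).** *For all $Q$, $T\ge0$ and $0<f<g<g^\star$, HSI with weights in $[f,g]$ is solvable with two samples, using $O(n)$ arithmetic operations. One sample suffices if some involution of the states preserves $Q$ and maps $\nu^2$ to $-\nu^2$.*

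Concealment also has a consequence for tree estimation. With fixed weights in the KS regime, $O(\log^2n)$ samples determine the topology [MRS11].

**Corollary 1 (Varying Weights).** *Suppose the root can be concealed in $[f,g]$. There are distributions on $[f,g]^E$ such that, if the weights are redrawn for each sample, estimating the topology requires $n^{\Omega(1)}$ samples.*

### 1.3 Proof Overview

**Imitating the signal.** The root biases each state at depth $t$ by about $e^{-gt}$. Suppose that a perturbation of the distribution of the weights below depth $t$ had the same effect on the leaves as a bias $s$. A hidden random $s$, much larger than $e^{-gt}$, would then drown the signal.

Exact imitation is impossible, because $\sum_x\nu^2(Y_x)$ has mean zero for all weights. We show that imitation is possible on a subtree of height $m$ up to an exponentially small remainder, carried by rare subtrees with short edges. The perturbation needed is only exponentially large in $m$, although the subtree has $2^m$ leaves. We can therefore afford $t=O(m)$.

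**Recursion.** Suppose the signal entering such a block has size $\eta$. What survives the hidden shift is of second order, about $\eta^2$, multiplied by the natural growth of the signal across the block. The block has height $O(\log(1/\eta))$, so near $g^\star$ this growth is a small power of $1/\eta$. Stacking blocks drives the signal to zero.

**Two samples.** A statistic that changes sign when the two samples are exchanged has mean zero for all weights, however nonlinear it is. We use this freedom to build an estimator that amplifies weak signals and damps strong ones.

## 2 Concealing the Root

In this section $Q$ is generic and $C,c$ denote positive constants depending only on $Q$. Put
$$\varepsilon=g-f,\qquad\delta=g^\star-g,\qquad \ell=\varepsilon^{-1}\ln(1/\varepsilon),\qquad\theta_a=e^{\lambda_ag},\qquad\theta=\theta_2 .$$
Thus $\sqrt2\,\theta=e^\delta$. We may assume $g\ge g^\star/2$. Since $\varepsilon<1/e$, constant factors can be absorbed into $\varepsilon^{-C}$.

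All weights lie in $[f,g]$. We write $\langle g\rangle$ for the point mass at which all the weights under consideration equal $g$. For a signed measure $\xi$, we write $|\xi|$ for its variation measure and $\|\xi\|$ for the mass of $|\xi|$.

### 2.1 Channels

A *channel* $K$ assigns to each state $z$ a probability vector $K(z)$ on a finite set. Its components are $K_a=\sum_z\pi_z\nu^a_zK(z)$, so that $K(z)=\sum_a\nu^a_zK_a$. The vector $K_1$ is the law of the output. For $a\ge2$, the entries of $K_a$ sum to zero and $|K_a|\le CK_1$. Define
$$\|A\|_P^2=\sum_y\frac{A(y)^2}{P(y)},\qquad\mathcal I(K)^2=\sum_{a\ge2}\|K_a\|_{K_1}^2,$$
with $0/0=0$. Then $\mathcal I(K)^2$ is the $\chi^2$-information between input and output. It is related to their mutual information $I$ by $I\le\mathcal I^2\le C\sqrt I$. The second inequality follows from $|K_a|\le CK_1$ and Pinsker's inequality.

Given weights $\tau$ on a tree of height $j$, let $K^\tau$ be the channel from its root obtained by observing each leaf independently through $K$. Suppose the top two edges have weights $x,x'$ and the two subtrees have weights $\tau,\tau'$. The Markov property gives
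$$K^{(x,x';\tau,\tau')}_k=\sum_{a,b}\gamma_{abk}\,e^{\lambda_ax+\lambda_bx'}\,K^\tau_a\otimes K^{\tau'}_b. \tag{1}$$
Since the entries of $e^{2gQ}$ are bounded below,
$$K_1^{(g,g;\tau,\tau')}\ge c\,K^\tau_1\otimes K^{\tau'}_1. \tag{2}$$

Let $\Phi K$ be the channel for a tree of height one with both weights $g$. Write $A\odot B=A\otimes B+B\otimes A$. As $\gamma_{1ab}=\mathbf 1\{a=b\}$,
$$\begin{aligned}(\Phi K)_1&=K_1\otimes K_1+\sum_{a\ge2}\theta_a^2\,K_a\otimes K_a,\\ (\Phi K)_k&=\theta_k\,K_k\odot K_1+\sum_{a,b\ge2}\gamma_{abk}\theta_a\theta_b\,K_a\otimes K_b\qquad(k\ge2).\end{aligned} \tag{3}$$

**Lemma 1 (One Level).** *Let $P=K_1$ and $P'=(\Phi K)_1$. Then $\|A\otimes B\|_{P'}\le C\|A\|_P\|B\|_P$. If the entries of $A$ sum to zero, then*
$$\|A\odot P\|_{P'}\le\sqrt2\,(1+C\mathcal I(K))\,\|A\|_P .$$
*Consequently $\mathcal I(\Phi K)\le e^\delta(1+C\mathcal I(K))\,\mathcal I(K)$.*

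**Proof:** The first bound follows from (2). The function $\psi=\sum_{a\ge2}|K_a|/P$ is at most $C$ and has $P$-mean at most $C\mathcal I(K)$. By (2) and (3),
$$P(y)P(y')/P'(y,y')\le1+C\psi(y)\psi(y').$$
Let $\varphi=A/P$, and let $y,y'$ be independent with law $P$. Since $\varphi$ has mean zero,
$$\|A\odot P\|_{P'}^2\le\mathbb E\big[(\varphi(y)+\varphi(y'))^2(1+C\psi(y)\psi(y'))\big]\le(2+C\mathcal I(K))\|A\|_P^2 .$$
The last claim follows by applying the two bounds to (3). $\blacksquare$

### 2.2 Imitating the Signal

The next proposition writes the signal as a signed mixture of *unconditional* leaf distributions, plus a small remainder.

**Proposition 1 (Imitation).** *For every channel $K$ and $m\ge1$, there are finitely supported signed measures $\xi,\xi'$ on the weights of the tree of height $m$ such that*
$$(\Phi^mK)_2=\int K_1^\tau\,d\xi+\int K_2^\tau\,d\xi',\qquad\|\xi\|\le\varepsilon^{-Cm},\qquad\|\xi'\|\le\varepsilon^{-C}m\,e^{-\varepsilon m}.$$
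*Moreover $\int d\xi=0$.*

**Proof:** *Step 1: Interpolation.* Let $\Lambda=\{\lambda_a+\lambda_b:1\le a,b\le q\}$. For each $\kappa\in\Lambda$ there is a signed measure $w_\kappa$ on $[f,g]$ with
$$\int e^{\kappa'(x-g)}\,dw_\kappa(x)=\mathbf 1\{\kappa'=\kappa\}\quad(\kappa'\in\Lambda),\qquad\|w_\kappa\|\le\varepsilon^{-C}.$$
To construct it, use the points $g-i\varepsilon/|\Lambda|$ for $0\le i<|\Lambda|$. Take as masses the coefficients of the appropriate Lagrange polynomial for the nodes $e^{-\kappa'\varepsilon/|\Lambda|}$. These nodes are bounded and $c\varepsilon$-separated, which gives the bound.

*Step 2: Costs.* For a vector $A$ on the output space at height $j$, define
$$[A]_k=\inf\Big\{\|\xi\|:A=\int K^\tau_k\,d\xi\Big\},\qquad[A]_+=\max_{k\ge2}[A]_k,\qquad[A]_*=\max_{k\ge1}[A]_k.$$
The infimum is over finitely supported $\xi$ and may be infinite. These costs are subadditive and homogeneous, and $[K^\tau_k]_k\le1$.

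Suppose $A=\int K^\tau_a\,d\xi_1$ and $B=\int K^\tau_b\,d\xi_2$. Integrate (1) against $w_{\lambda_a}\otimes w_{\lambda_b}\otimes\xi_1\otimes\xi_2$. Because the eigenvalues are distinct, the result is $\gamma_{abk}\theta_a\theta_b\,A\otimes B$. Hence, with $M=\varepsilon^{-C}$,
$$[A\otimes B]_k\le M[A]_a[B]_b\qquad\text{whenever }\gamma_{abk}\ne0 .$$
Genericity and $\gamma_{1aa}=1$ now give the following rules, with the factors in either order.

- **(i)** $[A\otimes K_b^\tau]_*\le M[A]_+$ for $b\ge2$. (Take $a=b$.)
- **(ii)** $[A\otimes K_1^\tau]_k\le M[A]_k$ for all $k$. (Take $a=k$.)
- **(iii)** $[K_a^\tau\otimes K_b^\tau]_+\le M$ and $[K_a^\tau\otimes K_a^\tau]_*\le M$ for $a,b\ge2$.

*Step 3: Layered weights.* Give weight $x_j$ to all edges between heights $j-1$ and $j$. Let $K^j$ be the resulting channel at height $j$, and put
$$G^j=\Phi^jK,\qquad u_j=\sum_{i\le j}(x_i-g).$$
For vectors at height $j$, write $A\equiv B$ if $[A-B]_*\le\varepsilon^{-Cj}$, with $C$ uniform in $j$ and in the weights. Each of the three inductions below gives a cost recursion $y_0=0$, $y_{j+1}\le\varepsilon^{-C}y_j+\varepsilon^{-C(j+1)}$. Its solution is at most $\varepsilon^{-C'j}$.

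First, $K_1^j\equiv G_1^j$. Indeed, $K_1^{j+1}-G_1^{j+1}$ equals
$$(K_1^j-G_1^j)\otimes K_1^j+G_1^j\otimes(K_1^j-G_1^j)$$
plus a bounded combination of the vectors $K_a^j\otimes K_a^j$ and $G_a^j\otimes G_a^j$ with $a\ge2$. Rules (ii) and (iii) apply to these terms. By (1) and (ii), it follows that for $k\ge2$,
$$K_k^{j+1}\equiv e^{\lambda_kx_{j+1}}K_k^j\odot G_1^j+\sum_{a,b\ge2}\gamma_{abk}\,e^{(\lambda_a+\lambda_b)x_{j+1}}K_a^j\otimes K_b^j. \tag{4}$$

Second, let $\Delta_k^j=K_k^j-e^{\lambda_ku_j}G_k^j$ for $k\ge2$. By (3), (4), (iii) and $e^{\lambda_ku_j}\le C^j$,
$$\big[\Delta_k^{j+1}-e^{\lambda_kx_{j+1}}\Delta_k^j\odot G_1^j\big]_+\le\varepsilon^{-C(j+1)}.$$
Rule (ii) and induction give $[\Delta_k^j]_+\le\varepsilon^{-Cj}$. Applying (i) to $\Delta_a^j\otimes K_b^j+e^{\lambda_au_j}G_a^j\otimes\Delta_b^j$, we obtain
$$K_a^j\otimes K_b^j\equiv e^{(\lambda_a+\lambda_b)u_j}\,G_a^j\otimes G_b^j\qquad(a,b\ge2).$$

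Third, substitute this into (4) with $k=2$ and iterate, using (ii) to propagate the errors. With $\Lambda'=\{\lambda_a+\lambda_b:a,b\ge2\}$, we get
$$K_2^m\equiv e^{-u_m}A_0+\sum_{j=1}^m\sum_{\kappa\in\Lambda'}e^{\kappa u_j-(u_m-u_j)}A_{j,\kappa}, \tag{5}$$
where the vectors $A_0,A_{j,\kappa}$ do not depend on $x_1,\dots,x_m$.

*Step 4: Matching the coefficients.* Each scalar coefficient in (5) has the form $\prod_ie^{\kappa_i(x_i-g)}$. Its exponent vector is $(\kappa,\dots,\kappa,-1,\dots,-1)$, with $j\ge0$ copies of some $\kappa\le-2$. It is distinguished from all the other exponent vectors by its coordinates in $\{j,j+1\}\cap\{1,\dots,m\}$.

Take the product of the measures $w_{\kappa_i}$ on these coordinates and of point masses at $f$ on the rest. Under this measure, every other coefficient integrates to zero, and the chosen one integrates to at least $e^{\varepsilon(m-2)}$. Normalize these measures and add them. The result is a measure $\xi'$ with $\|\xi'\|\le\varepsilon^{-C}me^{-\varepsilon m}$ under which every coefficient integrates to 1.

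Every coefficient also equals 1 at $x_1=\dots=x_m=g$. Hence $G_2^m\equiv\int K_2^m\,d\xi'$, and the bound on the cost $[\,\cdot\,]_1$ of the difference supplies $\xi$. Summing the entries in the resulting identity gives $\int d\xi=0$. $\blacksquare$

### 2.3 Recursive Step

**Proposition 2 (Contraction).** *There are $c_0,C_0>0$, depending only on $Q$, with the following property. Suppose that*
$$\delta\le c_0/\ell,\qquad 0<\eta\le c_0\varepsilon^{3/2},\qquad\mathcal I(K)\le\eta,$$
*and let $L=C_0\,\ell\ln(1/\eta)$. Then $\mathcal I(\Phi^jK)\le\eta^{0.98}$ for all $j\le L$. Moreover, for some tree of height between 1 and $L$, there is a probability distribution $\mu$ on its weights such that*
$$\mathcal I\Big(\int K^\tau d\mu\Big)\le\eta^{6/5}.$$

**Proof:** *Step 1: Parameters.* Take $m=\lceil C_1\varepsilon^{-1}\ln(1/\eta)\rceil$, with $C_1$ large enough that $\|\xi'\|\le\eta^4$ in Proposition 1. This is possible since $\eta\le\varepsilon$. Let $G=\Phi^mK$. Define a signed measure on the weights $(x,x';\tau,\tau')$ of the tree of height $m+1$, and a vector on its output space, by
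$$\bar\xi=\theta\,w_0\otimes w_0\otimes\big(\xi\otimes\langle g\rangle+\langle g\rangle\otimes\xi\big),\qquad D=\theta\Big(\int K_1^\tau d\xi\Big)\odot G_1 .$$
Then $\int d\bar\xi=0$ and $\|\bar\xi\|\le\varepsilon^{-C_2m}$. By (1),
$$\int K_1^\tau\,d\bar\xi=D,\qquad\int K_k^\tau\,d\bar\xi=0\quad(k\ge2). \tag{6}$$

Set $\sigma=\eta^4\varepsilon^{C_2m}$. Take $t=\lceil C_3\ell\ln(1/\eta)\rceil$, with $C_3$ large enough that
$$\theta^t\le\sigma\eta^2,\qquad(\theta_k/\theta)^t\le\eta\quad(k\ge3). \tag{7}$$
Choose $C_0$ so that $m+1+t\le L$. None of these constants depends on $c_0$.

Let $\zeta=\eta^{0.98}$ and $\Gamma=e^\delta(1+C_4\zeta)$, where $C_4=C_4(Q)$ is large. We have $L\le C_0\eta^{-2/3}\ln^2(1/\eta)$ and $e^{\delta L}\le\eta^{-c_0C_0}$. So, for $c_0$ small enough,
$$L\le\eta^{-0.7},\qquad\Gamma^L\le2\eta^{-0.01},\qquad 4\eta^{0.99}\le\zeta. \tag{8}$$
By Lemma 1, $\Phi$ multiplies $\mathcal I$ by at most $\Gamma$ as long as $\mathcal I\le\zeta$. Thus $\mathcal I(\Phi^jK)\le\Gamma^j\eta\le\zeta$ for $j\le L$, which is the first claim.

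*Step 2: The lower $m+1$ levels.* The positive measure
$$\omega=2\sigma|\bar\xi|+\langle g\rangle\otimes\langle g\rangle\otimes\big(|\xi'|\otimes\langle g\rangle+\langle g\rangle\otimes|\xi'|\big)$$
has mass $p\le4\eta^4$. For $|s|\le\sigma$, let
$$\mu^s=(1-p)\langle g\rangle+\omega+s\bar\xi,\qquad H^s=\int K^\tau d\mu^s .$$
The measure $\mu^s$ has total mass 1 and dominates $(\langle g\rangle+\omega)/2$, so it is a probability distribution. By (6), $H_1^s=H_1^0+sD$, and the other components of $H^s$ do not depend on $s$.

Put $W=\int K_1^\tau d\omega$, so that $H_1^s\ge((\Phi G)_1+W)/2$. Any vector bounded entrywise by $CW$ therefore has $H_1^s$-norm at most $C\sqrt p\le C\eta^2$. This applies to $H_k^s-(1-p)(\Phi G)_k$ for $k\ge2$. By (2), it also applies to the middle term of
$$(\Phi G)_2=D+\theta\Big(\int K_2^\tau d\xi'\Big)\odot G_1+\sum_{a,b\ge2}\gamma_{ab2}\theta_a\theta_b\,G_a\otimes G_b .$$
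The last term has norm at most $C\zeta^2$ by Lemma 1. Hence
$$\mathcal I(H^s)\le\sqrt2\,\mathcal I(\Phi G)+C\eta^2\le2\Gamma^{m+1}\eta,\qquad\|H_2^s-D\|_{H_1^s}\le C\zeta^2. \tag{9}$$

*Step 3: The upper $t$ levels.* Let $F^j=\Phi^jH^s$ for $j\le t$. By (8) and (9), $\mathcal I(F^j)\le\zeta$. Norms at step $j$ are taken with respect to $F_1^j$, and a dot denotes $\partial/\partial s$. We compare the effect of the root with the effect of $s$ through
$$R^j=F_2^j-\theta^j\dot F_1^j,\qquad V_k^j=\theta^j\dot F_k^j\quad(k\ge2),\qquad e_j=\|R^j\|+\sum_{k\ge2}\|V_k^j\| .$$
The entries of each of these vectors sum to zero, and $e_0\le C\zeta^2$ by (9). Differentiating (3) gives
$$\begin{aligned}R^{j+1}&=\theta\,R^j\odot F_1^j+\sum_{a,b\ge2}\gamma_{ab2}\theta_a\theta_b\,F_a^j\otimes F_b^j-\theta\sum_{a\ge2}\theta_a^2\,V_a^j\odot F_a^j,\\ V_k^{j+1}&=\theta\theta_k\,V_k^j\odot F_1^j+\theta\theta_k\,F_k^j\odot(F_2^j-R^j)+\theta\sum_{a,b\ge2}\gamma_{abk}\theta_a\theta_b\,V_a^j\odot F_b^j .\end{aligned}$$
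Apply the second bound of Lemma 1 to the first term on each line, and the first bound to the other terms. This yields $e_{j+1}\le\Gamma e_j+C\zeta^2$. In the same way, (3) yields $\|F_k^{j+1}\|\le(\theta_k/\theta)\Gamma\|F_k^j\|+C\zeta^2$. By (7) and (8), uniformly in $s$,
$$e_t+\sum_{k\ge3}\|F_k^t\|\le CL\,\Gamma^L\zeta^2\le C\eta^{1.25}. \tag{10}$$

*Step 4: Hiding $s$.* Draw $s$ from the density $\rho(s)\propto(\sigma^2-s^2)^2$ on $[-\sigma,\sigma]$, for which $\int\rho'^2/\rho=C/\sigma^2$. Give the top $t$ levels weight $g$. Given $s$, draw the weights of the $2^t$ subtrees below independently from $\mu^s$. This defines $\mu$, and its channel is $\bar F=\int F^t\rho\,ds$.

For any vectors $A_s$, the Cauchy–Schwarz inequality gives
$$\Big\|\int A_s\,\rho\,ds\Big\|_{\bar F_1}^2\le\int\|A_s\|_{F_1^t}^2\,\rho\,ds .$$
Hence $\|\bar F_k\|_{\bar F_1}\le C\eta^{1.25}$ for $k\ge3$. For $k=2$ we integrate by parts, as in the proof of the van Trees inequality:
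$$\bar F_2=\int\big(R^t+\theta^t\dot F_1^t\big)\rho\,ds=\int\Big(R^t-\theta^t\frac{\rho'}{\rho}F_1^t\Big)\rho\,ds .$$
By (7) and (10), $\|\bar F_2\|_{\bar F_1}\le C\eta^{1.25}+C\theta^t/\sigma\le C\eta^{1.25}$. So $\mathcal I(\bar F)\le\eta^{6/5}$ for $c_0$ small enough. $\blacksquare$

### 2.4 Proof of Theorems 1 and 2

**Proposition 3 (Concealment Criterion).** *Let $K$ be the observation channel $e^{TQ}$. If $\delta\le c_0/\ell$ and $\mathcal I(\Phi^{h_0}K)\le c_0\varepsilon^{3/2}$ for some $h_0$, then the root can be concealed in $[f,g]$.*

**Proof:** Let $\eta_0=c_0\varepsilon^{3/2}$ and $\eta_{i+1}=\eta_i^{6/5}$. Starting from $\Phi^{h_0}K$, apply Proposition 2 repeatedly, drawing the weights of different blocks independently. This produces heights $h_i$ and random weights at those heights whose channels have $\mathcal I\le\eta_i$, where $1\le h_{i+1}-h_i\le C_0\ell\ln(1/\eta_i)$.

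For $h_i\le h<h_{i+1}$, add $h-h_i$ levels of weight $g$ on top. The resulting channel has $\mathcal I\le\eta_i^{0.98}$. Summing a geometric series gives $h-h_0\le6C_0\ell\ln(1/\eta_i)$. Therefore $I(Z_r;Y)\le e^{-c(h-h_0)/\ell}$. $\blacksquare$

**Proof (Theorem 2):** For (a), note that $\mathcal I(e^{TQ})\le\sqrt q\,e^{-T}$ and take $h_0=0$.

For (b), use $\mathcal I^2\le C\sqrt I$ to choose a height $h_0$ at which the tree with all weights $g^\star$ has $\mathcal I<c_0(g^\star-f)^{3/2}$. At this fixed height, $\mathcal I$ is continuous in the common weight. Both hypotheses of Proposition 3 thus hold for $g$ close enough to $g^\star$. $\blacksquare$

**Proof (Theorem 1):** We need a quantitative bound on $\mathcal I$ near $g^\star$, which we obtain from the expansion used in [BCMR06]. Up to sign, $\nu=\nu^2$ takes the values $x$ and $-1/x$, where $1<x\le\sqrt{3/2}$. It satisfies $\nu(z)^2=1+\gamma\nu(z)$ with $\gamma=\gamma_{222}=x-1/x$.

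Given a channel $K$, let $y,y'$ be independent copies of $\theta K_2/K_1$ under $K_1$. They have mean zero and lie in $[-\theta/x,\theta x]$. Put
$$v=\mathbb Ey^2=\theta^2\mathcal I(K)^2,\qquad w=\mathbb Ey^3,\qquad U=yy',\qquad N=y+y'+\gamma U .$$
By (3), $\mathcal I(\Phi K)^2=\mathbb E[N^2/(1+U)]$. The ratio $N/(1+U)$ is a posterior mean of $\nu$, so Jensen's inequality gives $N^2/(1+U)\le1+U+\gamma N$. Using $\frac1{1+U}=1-U+\frac{U^2}{1+U}$,
$$\mathcal I(\Phi K)^2\le\mathbb E\big[N^2(1-U)+U^2(1+U+\gamma N)\big]=2v-v^2+(w-\gamma v)^2 .$$
For small $\delta$ we have $\theta\le0.71$, and then $|y-\gamma|\le\max\{\theta x,\;x-(1-\theta)/x\}\le0.99$. Thus $|w-\gamma v|\le0.99v$, and
$$\mathcal I(\Phi K)^2\le e^{2\delta}\mathcal I(K)^2-c\,\mathcal I(K)^4 .$$

When $K$ is the identity channel, $\mathcal I(\Phi^jK)^2$ is nonincreasing in $j$ by data processing. The last display shows that its limit is at most $C\delta$. If $\delta\le c\varepsilon^3$ with $c$ small, both hypotheses of Proposition 3 hold. $\blacksquare$

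**Remark 2.** For $q=2$ and $x\in[f,g]$, the matrix $e^{xQ}$ is a convex combination of $e^{fQ}$ and $e^{gQ}$. Rounding the weights independently shows that Theorem 1 holds with all weights in $\{f,g\}$.

**Proof (Corollary 1):** As in [Mos04, MRS11], compare two trees that differ only in how the four grandchildren of the root are paired. Give the top two levels weight $g$, and draw the weights of the four subtrees independently from $\mu_{h-2}$.

By Pinsker's inequality, the observations below a grandchild, given its state, are within $O(n^{-\alpha/2})$ of their unconditional law in total variation. Under either tree, a sample is therefore within $O(n^{-\alpha/2})$ of the same product law. Distinguishing the trees takes $\Omega(n^{\alpha/2})$ samples. $\blacksquare$

## 3 Inference from Two Samples

We first treat one sample from a chain with a symmetry. In this section $Q$ need only be irreducible and reversible, with spectral gap 1. We assume that an involution $\iota$ preserves $Q$, and that $\nu$ is a unit eigenvector with eigenvalue $-1$ satisfying $\nu\circ\iota=-\nu$.

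Call a function of the state *odd* or *even* according to its behavior under $\iota$. Norms and inner products are those of $L^2(\pi)$. Odd functions have mean zero, so $e^{xQ}$ maps them to odd functions and multiplies their norm by at most $e^{-x}$. Constants may now depend on $Q,f,g,T$.

### 3.1 Recursive Estimator

**Setup.** Fix $b$ with $\sqrt2<b<2e^{-g}$, which is possible because $g<g^\star$. Let $d_j=d_0+\lfloor j^{1/3}\rfloor$, where $d_0$ is a large integer. *Stage $j$* consists of the vertices at depth $d_0+\dots+d_{j-1}$, so stage 0 is the root. Let $J$ be the last stage that fits in the tree.

**Procedure.** For $v$ in stage $J$, pick a leaf $x$ below $v$ and set $S_v=\nu(Y_x)/\|\nu\|_\infty$. For $v$ in stage $j<J$, put $d=d_j$, $N=2^d$ and $\kappa=b^{-d}$. With $u,u'$ ranging over the $N$ descendants of $v$ in stage $j+1$, set
$$S_v=\frac12\sum_u\Big(\frac1N+\kappa\,\Pi_u\Big)S_u,\qquad\Pi_u=\prod_{u'\ne u}\big(1-\kappa|S_{u'}|\big). \tag{11}$$

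The sum $\sum_u\kappa|S_u|\Pi_u$ is the probability that exactly one of $N$ independent events occurs, as in the ALOHA random access protocol. By induction, $|S_v|\le1$. Applying $\iota$ to all observations changes the sign of $S_v$, so $\varphi_v(z)=\mathbb E[S_v\mid Z_v=z]$ is odd. We measure the signal and the size of $S_v$ by
$$a_v=\langle\varphi_v,\nu\rangle,\qquad\sigma_v=(\mathbb ES_v^2)^{1/2}.$$

**Signal and Variance.** We first show that $\Pi_u$ acts almost like a constant. Write $\tau(v,u)$ for the total weight of the path from $v$ to $u$.

**Proposition 4 (Damping).** *For each $u$ in (11), there is $m_u\in(0,1]$ with $m_u\ge1-\kappa\sum_{u'}\sigma_{u'}$ such that*
$$\big\|\mathbb E[S_u\Pi_u\mid Z_v=\cdot\,]-m_u\,e^{\tau(v,u)Q}\varphi_u\big\|\le\epsilon_j\Big(m_u+\frac1N\Big)e^{-\tau(v,u)}\|\varphi_u\| .$$
*Here $\epsilon_j=Ce^{-cd_j}$, with $C,c$ independent of $d_0$.*

**Proof:** Let $u=v_0,v_1,\dots,v_d=v$ be the path from $u$ to $v$, and let $M_i$ be the transition matrix from $v_i$ to $v_{i-1}$. Exactly $2^{i-1}$ of the vertices $u'$ branch off at $v_i$. Let $H_i(z)$ be the expectation of the product of their factors in $\Pi_u$, given $Z_{v_i}=z$. The function $H_i$ is even. Viewing it as a multiplication operator,
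$$\mathbb E[S_u\Pi_u\mid Z_v=\cdot\,]=H_dM_d\cdots H_1M_1\varphi_u .$$

Set $m_u=\prod_i\max H_i$ and $U_i=-\ln H_i$. The lower bound on $m_u$ follows from $\max H_i\ge\mathbb EH_i(Z_{v_i})$ and $\prod(1-y_i)\ge1-\sum y_i$. Write $\operatorname{osc}=\max-\min$. The operator $H_i/\max H_i$ is a contraction within distance $\operatorname{osc}U_i$ of the identity, and it preserves odd functions. By telescoping, the norm to be bounded is at most
$$m_u\,e^{-\tau(v,u)}\|\varphi_u\|\sum_i\operatorname{osc}U_i. \tag{12}$$

Since $f>0$, all transition probabilities are at least some $p>0$. Passing up an edge with matrix $M$ acts by $\Psi(U)=-\ln(Me^{-U})$. This map does not decrease the minimum. It also satisfies Birkhoff's contraction bound $\operatorname{osc}\Psi(U)\le\beta\operatorname{osc}U$, with $\beta=1-p^2$. Indeed, $\partial_s\Psi(sU)(z)$ is the mean of $U$ under row $z$ of $M$ tilted by $e^{-sU}$, and any two tilted rows have ratio at least $p^2$.

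For each $u'$, let $U_{u'}(z)$ be minus the logarithm of the expectation of $1-\kappa|S_{u'}|$, given that the parent of $u'$ has state $z$. As $\kappa\le1/2$, we have $0\le U_{u'}\le2\kappa$ and $\max U_{u'}\le(2/p)\min U_{u'}$. The function $U_i$ is built from $2^{i-1}$ such functions by sums and $i-1$ layers of maps $\Psi$. Therefore
$$\operatorname{osc}U_i\le\beta^{i-1}\sum_{u'}\max U_{u'}\le\min\big\{2^i\kappa,\ (2/p)\beta^{i-1}\min U_i\big\}.$$
Use the first bound for $i\le d/4$ and the second for the other $i$. Since $\kappa\le2^{-d/2}$ and $\sum_i\min U_i=\ln(1/m_u)$,
$$\sum_i\operatorname{osc}U_i\le Ce^{-cd}\big(1+\ln(1/m_u)\big).$$
Insert this in (12) and use $m_u\ln(1/m_u)\le m_u\ln N+1/N$. $\blacksquare$

**Proposition 5 (Recursive Estimator: Signal and Variance).** *If $d_0$ is large enough, then $\|\varphi_v\|\le2a_v$ at every stage, and for $v$ in stage $j<J$:*

*(a) $a_v\ge N^{-2}\sum_ua_u$;*

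*(b) if $\max_u\sigma_u\le1/N$, then $a_v\ge2\min_ua_u$;*

*(c) $\sigma_v\le\frac12\max_u\sigma_u+2N^2a_v$.*

**Proof:** Take $d_0$ so large that all $\epsilon_j\le1/4$ and $\prod_{j\ge0}\frac{1+\epsilon_j}{1-2\epsilon_j}\le2$. Let $c_u=\frac12(N^{-1}+\kappa m_u)e^{-\tau(v,u)}$. Proposition 4 gives
$$\|\varphi_v\|\le(1+\epsilon_j)\sum_uc_u\|\varphi_u\|,\qquad a_v\ge\sum_uc_u\big(a_u-\epsilon_j\|\varphi_u\|\big).$$
At stage $J$ we have $\|\varphi_v\|=a_v>0$. By induction, the largest ratio $\|\varphi_v\|/a_v$ grows by a factor of at most $\frac{1+\epsilon_j}{1-2\epsilon_j}$ at stage $j$, so it never exceeds 2. Hence
$$a_v\ge\frac14e^{-gd}\sum_u\Big(\frac1N+\kappa m_u\Big)a_u .$$
Since $e^{-gd}\ge N^{-1/2}$, this gives (a). Under the hypothesis of (b) we have $m_u\ge1/2$. Then $a_v\ge\frac18(2e^{-g}/b)^d\min_ua_u$, and (b) follows.

For (c), let $\Pi=\prod_u(1-\kappa|S_u|)$, so that $\Pi_u=\Pi+\kappa|S_u|\Pi_u$. As $1/N\le\kappa$,
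$$|S_v|\le\kappa\Big|\sum_uS_u\Big|+\kappa^2\sum_u|S_u| .$$
The variables $S_u-\varphi_u(Z_u)$ are orthogonal. So $\sum_uS_u$ has $L^2$ norm at most $\sqrt N\max_u\sigma_u+2\sum_ua_u$. Since $b>\sqrt2$, we have $\kappa\sqrt N+\kappa^2N\le1/2$ for large $d_0$. Now (c) follows from (a). $\blacksquare$

### 3.2 Proof of Theorem 3

**Proof:** Let $A_j$ be the minimum of $a_v$ over stage $j$. By construction, $A_J\ge e^{-gd_J-T}/\|\nu\|_\infty$. We claim that for $j<J$,
$$A_j\ge\min\big\{e^{-C'd_j^2},\ 2A_{j+1}\big\}. \tag{13}$$

Fix $v$ in stage $j$ and let $k=d_j+1$. We have $d_{j+i}\le3d_j$ for $i\le k$. By Proposition 5(a), every descendant $v'$ of $v$ in the next $k$ stages satisfies $a_{v'}\le e^{Cd_j^2}a_v$. If $J\le j+k$, the bound on $A_J$ then gives $a_v\ge e^{-C'd_j^2}$.

Otherwise, apply Proposition 5(c) at stages $j+1,\dots,j+k$, and use $\sigma\le1$ at stage $j+k+1$. Every descendant $u$ of $v$ in stage $j+1$ satisfies
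$$\sigma_u\le2^{-d_j-1}+e^{Cd_j^2}a_v .$$
So either $a_v\ge e^{-C'd_j^2}$, or Proposition 5(b) applies and $a_v\ge2A_{j+1}$. This proves (13).

Iterating (13), with $C'$ enlarged to cover $A_J$, we obtain
$$\mathbb E_\tau[S_r\,\nu(Z_r)]=A_0\ge\inf_{j\ge0}2^je^{-C'd_j^2}>0,$$
because $d_j^2=o(j)$. The bound does not depend on $h$ or $\tau$. Evaluating (11) takes $O(N)$ operations per vertex, and hence $O(n)$ in total. This proves the one-sample statement.

Now let $Q$ be arbitrary. A pair of samples is a single sample from the chain $Q\otimes I+I\otimes Q$, with the same weights. This chain is irreducible and reversible, with spectral gap 1. Exchanging the two coordinates preserves it and negates the unit eigenvector
$$\nu(z,z')=\big(\nu^2(z)-\nu^2(z')\big)/\sqrt2 .$$
The construction above gives $\mathbb E_\tau[S_r(X_r^1-X_r^2)]\ge c$. Since $S_r$ changes sign when the samples are exchanged, $\mathbb E_\tau[S_rX_r^2]=-\mathbb E_\tau[S_rX_r^1]$. Hence $\mathbb E_\tau[S_rX_r^1]\ge c/2$. $\blacksquare$

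## 4 Concluding remarks

With unknown edge weights, the KS condition guarantees inference of the root from two samples, but not from one. Several questions remain.

- Where is the one-sample threshold? For the models of Theorem 1 it lies strictly below $g^\star$ for every $f<g^\star$, but our constants are small and we do not locate it.
- Is the observation noise in Theorem 2(a) needed? For strongly asymmetric models, inference with known weights is possible beyond $g^\star$. When $T=0$ the signal need not become small, and our recursion may never start.
- Which rate matrices allow noise-tolerant inference from one sample throughout the KS regime? Symmetric ones do and generic ones do not. Equal-input models with distinct frequencies and $q\ge3$ belong to neither class.
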